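# Projection methods with parameters given in advance for variational inequalities in Hilbert spaces: a convergent method and two impossibility theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which non-monotone variational inequalities can be solved when all scalar parameters of a projection method are fixed in advance. We first give such a method, with one evaluation and one projection per iteration. It converges strongly to the minimum-norm solution if solutions exist, every solution is a Minty solution, and the mapping is Ky Fan hemicontinuous and grows at most linearly. No line search or Lipschitz continuity is needed. We then prove two impossibility theorems for unconstrained problems. They apply to every deterministic linear scheme with preassigned scalar coefficients, whatever its memory, where convergence means convergence of the points at which the mapping is evaluated. No such scheme converges to a solution for all smooth Lipschitz mappings on $\mathbb R^3$ that have a Minty solution. Without the hemicontinuity condition, no such scheme converges even weakly to a solution for all solvable Lipschitz problems on $\ell^2$ in which every solution is a Minty solution. A known self-adaptive scheme of the same linear form converges strongly on both classes, so on these classes self-adaptive coefficients are necessary for convergence.

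**Keywords:** variational inequality; projection method; Minty solution; preassigned parameters; Hilbert space

**Mathematics Subject Classification:** 47J20, 47J25, 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given a mapping $F$, the variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $S$ for its solution set and
$$S_M=\{z\in C:\ \langle F(y),y-z\rangle\ge0\ \ \forall y\in C\}$$
for the set of Minty solutions.

Projection methods obtain their parameters in two ways. The methods of Korpelevich [1] and Tseng [2] and the golden ratio algorithm [3] can be run with constants fixed beforehand when a Lipschitz constant is known. The projection and contraction method of He [4],
$$y_n=P_C(x_n-\lambda F(x_n)),\qquad d_n=x_n-y_n-\lambda(F(x_n)-F(y_n)),\qquad x_{n+1}=x_n-\gamma\beta_nd_n,$$
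computes $\beta_n=\langle x_n-y_n,d_n\rangle/\|d_n\|^2$ from the current data, as does its golden ratio version [5].

Xue, Song and Wang [6] asked whether $\{\beta_n\}$ could be given in advance. They studied
$$\begin{cases}y_n=(1-\phi_n^{-1})x_n+\phi_n^{-1}y_{n-1},\quad w_n=(1-\psi_n)y_n,\\ \bar y_n=P_C(w_n-\lambda_nF(w_n)),\\ x_{n+1}=w_n-\beta_n\big(w_n-\bar y_n-\lambda_n(F(w_n)-F(\bar y_n))\big),\end{cases}\tag{1.2}$$
where $\beta_n$, $\phi_n$, $\psi_n$ are preassigned and $\lambda_n$ comes from a line search. They proved strong convergence when $\emptyset\ne S\subset S_M$ and $F$ is Lipschitz continuous and Ky Fan hemicontinuous (condition (A4) below).

Self-adaptive methods need less. Line searches remove Lipschitz continuity [7, 8]. Methods that keep all separating half-spaces converge in $\mathbb R^m$ when $F$ is continuous and $S_M\neq\emptyset$ [9, 10]. In Hilbert space, the same device removes the demiclosedness assumption from fixed point iterations [11]. By comparison, preassigned steps are usually analyzed for monotone mappings [12] or Lipschitz mappings [13]. The lower bounds that we know for preassigned coefficients, such as [14, 15], concern the speed of convergence.

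This raises the general form of the question in [6]: can self-adaptive parameters always be replaced by numbers given in advance without losing convergence? Our results are as follows.

(1) The line search and Lipschitz continuity in [6] can both be removed. Under the other assumptions of [6] and linear growth of $F$, a method with all parameters preassigned converges strongly (Theorem 3.1).

(2) The assumption $\emptyset\neq S\subset S_M$ cannot be weakened to $S_M\ne\emptyset$ for any preassigned scheme, even for smooth Lipschitz mappings on $\mathbb R^3$. If the scheme solves scalar monotone equations, averaging its iterates with preassigned weights does not help (Theorem 3.2).

(3) Hemicontinuity cannot be omitted for any preassigned scheme. Every such scheme that converges weakly under the assumptions of [6] fails on some Lipschitz problem in $\ell^2$ whose only solution is a Minty solution. No subsequence converges to that solution, even weakly (Theorem 3.3).

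In (2) and (3), $C=H$ and "preassigned scheme" has the meaning of Definition 2.1. The coefficients are arbitrary real numbers, the memory is unlimited, the Lipschitz constant may be known, and the iterates are the points at which $F$ is evaluated. To our knowledge, these are the first results showing that a whole class of VIPs with Minty solutions is solvable by self-adaptive coefficients and by no choice of preassigned ones.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection onto $C$, and $\Pi_r$ for the projection onto the closed ball of radius $r$ about $0$. Metric projections are nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$. When $C=H$, the solutions of (1.1) are the zeros of $F$.

**Definition 2.1.** A *preassigned scheme* is a real array $c=(c_{n,i})_{0\le i<n}$. For $F:H\to H$ and $x_0\in H$, its iterates are
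$$x_n=x_0-\sum_{i<n}c_{n,i}F(x_i).\tag{2.1}$$
A second real array $d$ defines the *outputs*
$$\hat x_n=x_0-\sum_{i<n}d_{n,i}F(x_i).\tag{2.2}$$

**Remark 2.1.** Consider any method built from evaluations of $F$, projections onto $C$, and linear combinations whose scalar coefficients do not depend on $F$. Take $C=H$ and put all initial points and anchors at $0$. Its evaluation points, listed in order, then satisfy (2.1). Weighted averages of them have the form (2.2).

Formulas (2.1) and (2.2) commute with translations, so a counterexample for one $x_0$ gives one for every $x_0$. They are also unchanged when $(c,d,F)$ is replaced by $(tc,td,F/t)$. We may therefore normalize a prescribed Lipschitz constant as we wish.

**Lemma 2.1.** [16] *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-b_k)a_k+b_k\sigma_k+r_k$, where $b_k\in[0,1]$, $\sum b_k=\infty$, $\limsup\sigma_k\le0$, $r_k\ge0$ and $\sum r_k<\infty$. Then $a_k\to0$.*

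Let $\mathcal E$ be the family of nonempty finite subsets of $\mathbb N=\{1,2,\dots\}$ of even cardinality. We write $A<B$ if $\max A<\min B$.

**Lemma 2.2.** *There is an ultrafilter $\mathcal U$ on $\mathcal E$ such that:*

(i) *$\{B:\min B>k\}\in\mathcal U$ for every $k$;*

(ii) *$\lim_{B\to\mathcal U}\lim_{B'\to\mathcal U}f(B\cup B')=\lim_{B\to\mathcal U}f(B)$ for every bounded $f:\mathcal E\to\mathbb R$;*

(iii) *for every $\mathcal A\in\mathcal U$ there is a set $B^\circ$ of odd cardinality with $B^\circ\cup\{l\}\in\mathcal A$ for infinitely many $l$.*

*Proof.* The ultrafilters satisfying (i) form a compact Hausdorff semigroup $\Sigma$ under the operation defined by
$$\lim_{B\to\mathcal W*\mathcal V}f(B)=\lim_{B\to\mathcal W}\lim_{B'\to\mathcal V}f(B\cup B'),$$
which is continuous in $\mathcal W$. By the Ellis–Numakura theorem, every nonempty compact subsemigroup of $\Sigma$ contains an idempotent; see [17].

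Fix a free ultrafilter $\mathcal N$ on $\mathbb N$, and define $\mathcal V\in\Sigma$ by $\lim_{\mathcal V}f=\lim_{k\to\mathcal N}\lim_{l\to\mathcal N}f(\{k,l\})$. The compact subsemigroup $\Sigma*\mathcal V$ contains an idempotent $\mathcal U=\mathcal W*\mathcal V$, which satisfies (i) and (ii). If $\mathcal A\in\mathcal W*\mathcal V$, there are $A\in\mathcal E$ and $k>\max A$ with $\{l:A\cup\{k,l\}\in\mathcal A\}\in\mathcal N$. Take $B^\circ=A\cup\{k\}$. ∎

## 3. Main results

We use the four conditions of [6]:

(A1) $S\neq\emptyset$.

(A2) $S\subset S_M$.

(A3) $F$ is $L$-Lipschitz continuous.

(A4) If $\{u_n\}\subset C$ and $u_n\rightharpoonup u$, then $\langle F(u),u-y\rangle\le\limsup_n\langle F(u_n),u_n-y\rangle$ for every $y\in C$.

We also use a weaker form of (A3):

(A3′) There is $M$ with $\|F(x)\|\le M(1+\|x\|)$ for all $x\in C$.

**Remark 3.1.** Condition (A4) implies $S_M\subset S$. Indeed, for $z\in S_M$, $y\in C$ and $u_t=z+t(y-z)$ with $0<t<1$, we have $\langle F(u_t),u_t-y\rangle\le0$, and we let $t\to0$. So under (A1), (A2) and (A4), the set $S=S_M$ is nonempty, closed and convex. In finite dimension, continuity implies (A4).

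### 3.1. A method with all parameters given in advance

**Algorithm 3.1**

**Initialization.** Take $x_0=y_0\in C$ and positive sequences $\{\lambda_n\}$, $\{\psi_n\}$ with
$$\sum\lambda_n^2<\infty,\qquad\sum\psi_n=\infty,\qquad\psi_n/\lambda_n\to0.$$
Set $n=0$.

**Step 1.** Compute $x_{n+1}=P_C\big((1-\psi_n)x_n-\lambda_n(F(x_n)+x_n-y_n)\big)$.

**Step 2.** Compute $y_{n+1}=(1-\psi_n)y_n+\lambda_n(x_n-y_n)$.

**Step 3.** Increase $n$ by one and return to Step 1.

**Remark 3.2.** The choice $\lambda_n=(n+2)^{-2/3}$, $\psi_n=(n+2)^{-1}$ is allowed. The factor $1-\psi_n$ is the classical iterative regularization [12]. The sequence $\{y_n\}$ is a running average as in [3, 6], but the weight of the newest point tends to zero. A coupling of this kind is used for convex-concave saddle flows in [18].

For $p\in C$ put $V_n(p)=\|x_n-p\|^2+\|y_n-p\|^2$. Expanding the squares and using the nonexpansiveness of $P_C$, we get
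$$\begin{aligned}V_{n+1}(p)\le{}&V_n(p)-2\lambda_n\langle F(x_n),x_n-p\rangle-2\lambda_n\|x_n-y_n\|^2\\&-2\psi_n\big(V_n(p)+\langle p,x_n+y_n-2p\rangle\big)+r_n,\end{aligned}\tag{3.1}$$
where
$$r_n=\|\lambda_n(F(x_n)+x_n-y_n)+\psi_nx_n\|^2+\|\lambda_n(x_n-y_n)-\psi_ny_n\|^2.$$

**Lemma 3.1.** *Assume* (A1), (A2) *and* (A3′). *Then $\{x_n\}$ and $\{y_n\}$ are bounded, $\sum r_n<\infty$, and $\|x_{n+1}-x_n\|+\|y_{n+1}-y_n\|\le K_1\lambda_n$ for some $K_1>0$.*

*Proof.* Fix $z\in S$ and write $V_n=V_n(z)$. By (A3′), $r_n\le K_0\lambda_n^2(1+V_n)$ for some $K_0$. Also $|\langle z,x_n+y_n-2z\rangle|\le V_n/2+\|z\|^2$. So (3.1) and (A2) give
$$V_{n+1}\le(1-\psi_n)V_n+2\psi_n\|z\|^2+K_0\lambda_n^2(1+V_n).$$
Once $\psi_n\le1$, the numbers $W_n=1+\max\{V_n,2\|z\|^2\}$ satisfy $W_{n+1}\le(1+K_0\lambda_n^2)W_n$. Hence they are bounded. The remaining assertions follow from this, (A3′) and $x_n\in C$. ∎

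Since $\lambda_n\to0$ and $\sum\lambda_n=\infty$, we can split all large indices into consecutive windows $J_k=[n_k,n_{k+1})$ with $1\le\sum_{n\in J_k}\lambda_n\le2$. Put
$$D_k=\sum_{n\in J_k}\lambda_n\|x_n-y_n\|^2,\qquad E_k=\sum_{n\in J_k}\psi_n.$$
Then $E_k\to0$ and $\sum E_k=\infty$.

**Lemma 3.2.** *Assume* (A1), (A2), (A3′) *and* (A4). *Suppose that $D_k\to0$ and $y_{n_k}\rightharpoonup u$ along a subsequence of $k$. Then $u\in S$, and along that subsequence*
$$\max_{n_k\le n\le n_{k+1}}\big(\|x_n-y_{n_k}\|+\|y_n-y_{n_k}\|\big)\to0.\tag{3.2}$$

*Proof.* For $n_k\le n\le n_{k+1}$, Step 2 and the Cauchy–Schwarz inequality give
$$\|y_n-y_{n_k}\|\le\sqrt{2D_k}+E_k\sup_m\|y_m\|\to0.$$
By Lemma 3.1, $\|x_n-y_n\|$ is $K_1$-Lipschitz as a function of $\sum_{i<n}\lambda_i$. If it is at least $\delta>0$ at one index of $[n_k,n_{k+1}]$, then
$$D_k\ge\frac{\delta^2}{4}\Big(\min\Big\{1,\frac{\delta}{2K_1}\Big\}-o(1)\Big).$$
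This is impossible for large $k$ in the subsequence, so (3.2) holds. In particular $u\in C$.

Fix $p\in C$. By (3.2), $V_{n_k}(p)-V_{n_{k+1}}(p)\to0$. Summing (3.1) over $J_k$ gives
$$\limsup_k\sum_{n\in J_k}\lambda_n\langle F(x_n),x_n-p\rangle\le0.$$
Let $m_k\in J_k$ minimize $\langle F(x_n),x_n-p\rangle$. Then $\limsup\langle F(x_{m_k}),x_{m_k}-p\rangle\le0$, and $x_{m_k}\rightharpoonup u$ by (3.2). Condition (A4) yields $\langle F(u),u-p\rangle\le0$. As $p$ was arbitrary, $u\in S$. ∎

**Theorem 3.1.** *Under* (A1), (A2), (A3′) *and* (A4), *the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $z=P_S(0)$.*

*Proof.* Write $V_n=V_n(z)$ and $\sigma_k=\max_{n\in J_k}\langle-z,x_n+y_n-2z\rangle$. By (3.1), $V_{n+1}\le V_n+O(\psi_n)+r_n$. Hence, uniformly for $n\in J_k$,
$$V_{n_{k+1}}-o(1)\le V_n\le V_{n_k}+o(1).\tag{3.3}$$
Summing (3.1) over $J_k$ and using the left inequality, we obtain
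$$(1+2E_k)V_{n_{k+1}}\le V_{n_k}+2E_k\Big(\sigma_k-\frac{D_k}{E_k}+o(1)\Big)+\sum_{n\in J_k}r_n.$$

We claim that $\limsup(\sigma_k-D_k/E_k)\le0$. Otherwise this quantity is at least some $\delta>0$ along a subsequence. There $D_k\le\sigma_kE_k\to0$, and we may assume $y_{n_k}\rightharpoonup u$. Lemma 3.2 gives $u\in S$ and $\sigma_k\to2\langle-z,u-z\rangle\le0$, a contradiction.

Lemma 2.1 with $b_k=2E_k/(1+2E_k)$ now gives $V_{n_k}\to0$. By (3.3), $V_n\to0$. ∎

### 3.2. A Minty solution is not enough

In the rest of Section 3, $C=H$.

**Theorem 3.2.** *Let $L>0$. Suppose that the iterates of the preassigned scheme $c$ converge to a zero of $G$ whenever $G:\mathbb R\to\mathbb R$ is $C^\infty$, nondecreasing, $L$-Lipschitz and has a zero. Then for every array $d$ and every $x_0\in\mathbb R^3$ there is an $L$-Lipschitz $C^\infty$ mapping $F:\mathbb R^3\to\mathbb R^3$ with $S_M\ne\emptyset$ for which the outputs* (2.2) *do not converge to a solution.*

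*In particular, there is no preassigned scheme whose iterates converge to a solution for all such $F$.*

One coordinate will serve as a clock that switches weak fields on and off in the other two. We show that a convergent scheme can be made to carry out an orthogonal projection and to retain the result. A sequence of projections then turns its limit around a circle. The diagonal argument is in the spirit of Steinhaus' theorem on summation methods [19]. Turning a vector by many projections is a familiar device; see, for example, [20].

*Proof.* The last assertion follows by taking $d=c$, since a scalar counterexample $G$ gives the counterexample $(G,0,0)$. For the first assertion, normalize $L=4$, write $x=(a,b)\in\mathbb R\times\mathbb R^2$, and take $x_0=(0,b_0)$ with $b_0=(1,0)$. Suppose, for a contradiction, that
$$\hat x_n=(\hat a_n,\hat b_n)\text{ converges to a zero of every 4-Lipschitz }C^\infty\text{ mapping with }S_M\ne\emptyset.\tag{3.4}$$

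Let $v_j\in\mathbb R^2$ be the unit vector with polar angle $\sum_{i\le j}1/(2i)$, let $u_j\perp v_j$ be a unit vector, and let $Q_j$ be the orthogonal projection onto $\mathbb Rv_j$. Then
$$Q_j\cdots Q_1b_0=\pi_jv_j,\qquad\pi_j=\prod_{i\le j}\cos\frac1{2i}\ge1-\sum_{i\ge1}\frac1{8i^2}>\frac34,\tag{3.5}$$
and every unit vector is a cluster point of $\{v_j\}$.

Let $\Omega$ be the set of sequences $\omega$ with $\omega_k\in\{0,u_1,\dots,u_k\}$ for every $k$. We shall use the mappings
$$F_\omega(a,b)=\Big(\sum_{k\ge1}g_k(a),\ \sum_{k\ge1}h_k(a)\tanh(\langle\omega_k,b\rangle)\,\omega_k\Big).$$
Let $F_\omega^k$ be the mapping obtained by keeping the first $k$ terms of both sums.

*Step 1. Construction of the clock.* We choose nondegenerate compact intervals $I_1\supset I_2\supset\cdots$, numbers $\delta_k>0$ with $\delta_1=1/2$ and $\delta_{k+1}\le\delta_k/2$, and $C^\infty$ functions $g_k,h_k$ such that:

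- $g_k$ is nondecreasing and vanishes exactly on $I_k$;
- the $h_k$ are nonnegative, with pairwise disjoint compact supports, and $I_{k+1}\cap\operatorname{supp}h_k=\emptyset$;
- $g_k$, $h_k$ and their derivatives up to order $k$ are bounded by $\delta_k$.

For any such choice, $F_\omega$ and $F^k_\omega$ are $C^\infty$ and 3-Lipschitz. The point $(a^*,0)$ is a Minty solution of $F_\omega^k$ if $a^*\in I_k$, and of $F_\omega$ if $a^*\in\bigcap I_k$.

Start with $I_1=[0,1]$. Given $I_k$ and $\delta_k$, choose $g_k$. The function $g_1+\dots+g_k$ vanishes exactly on $I_k$. By (3.4), the scalar outputs for this function converge to some $\alpha_k\in I_k$. This point lies outside the supports of $h_1,\dots,h_{k-1}$. Choose $h_k$ with $h_k(\alpha_k)>0$ and with support so small that it misses the earlier supports and does not cover $I_k$. Then choose $I_{k+1}\subset I_k\setminus\operatorname{supp}h_k$.

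By (3.4), the outputs for $F_\omega^k$ converge to a zero of the form $(\alpha_k,\xi)$, and this forces $\langle\omega_k,\xi\rangle=0$. There are only finitely many mappings $F^k_\omega$. So there is $n_k\ge k$ such that all of them satisfy
$$|\langle\omega_k,\hat b_{n_k}\rangle|<1/k.\tag{3.6}$$
A fixed output depends continuously on the mapping in the uniform norm, and $\sup\|F_\omega-F_\omega^k\|\le4\delta_{k+1}$. Choose $\delta_{k+1}$ so small that (3.6) also holds for every $F_\omega$. This completes the induction.

The first coordinates $a_i$ of the iterates for $F_\omega$ do not depend on $\omega$. By the hypothesis on scalar problems, they converge to a zero of $\sum g_k$, that is, to a point of $\bigcap I_k$. Hence the sets
$$T_k=\{i:h_k(a_i)\ne0\}$$
are finite. They are pairwise disjoint, so only finitely many of them meet any bounded set. The entry $\omega_k$ affects the value $F_\omega(x_i)$ directly only when $i\in T_k$.

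*Step 2. The scheme performs projections.* Call $\omega$ *finite* if it has finitely many nonzero entries, and put $\xi(\omega)=\lim_n\hat b_n(\omega)$. We claim that for each finite $\omega$, all $j,m\in\mathbb N$ and $\varepsilon>0$, there is a finite $\omega'$ with the same first $m$ entries such that
$$\|\xi(\omega')-Q_j\xi(\omega)\|<\varepsilon.\tag{3.7}$$

Let $N$ be an upper bound for the sets $T_k$ with $\omega_k\neq0$. Enlarge $m$ so that $m\ge j$, and so that $\omega_k=0$ and $T_k\cap[0,N]=\emptyset$ for $k>m$. Consider the sequences $\omega'$ obtained from $\omega$ by putting $u_j$ in some positions $k>m$.

Up to time $N$, the runs for $\omega'$ and $\omega$ have the same values of the mapping. After time $N$, the second component of each value is a multiple of $u_j$ for $\omega'$ and is zero for $\omega$. Since the coefficients are fixed scalars,
$$Q_j\hat b_n(\omega')=Q_j\hat b_n(\omega)\quad\text{for all }n.$$
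So it suffices to find a finite $\omega'$ of this kind with $|\langle u_j,\xi(\omega')\rangle|<\varepsilon$.

Suppose that there is none. Insert $u_j$ successively in positions $m<k_1<k_2<\cdots$. After the $s$-th insertion, choose a time $m_s\ge s$ with $|\langle u_j,\hat b_{m_s}\rangle|>\varepsilon/2$. Then take $k_{s+1}$ so large that $T_k\cap[0,m_s]=\emptyset$ for all $k\ge k_{s+1}$. For the resulting element of $\Omega$, (3.6) gives
$$|\langle u_j,\hat b_{m_s}\rangle|>\varepsilon/2,\qquad|\langle u_j,\hat b_{n_{k_s}}\rangle|<1/k_s\qquad\text{for all }s.$$
This contradicts (3.4) and proves the claim.

*Step 3. Rotation.* Let $\omega^0=0$, so that $\xi(\omega^0)=b_0$. Obtain $\omega^j$ from $\omega^{j-1}$ by (3.7) with $\varepsilon=2^{-j-2}$. By (3.5), $\|\xi(\omega^j)-\pi_jv_j\|<1/4$. So there is a time $l_j\ge j$ with
$$\|\hat b_{l_j}(\omega^j)-\pi_jv_j\|<1/4.$$
In all later uses of (3.7), keep an initial segment that contains $[1,j]$, all nonzero positions of $\omega^j$, and all $k$ with $T_k\cap[0,l_j]\neq\emptyset$.

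The sequences $\omega^j$ then stabilize entrywise to some $\omega\in\Omega$, and $\|\hat b_{l_j}(\omega)-\pi_jv_j\|<1/4$ for every $j$. Thus the first coordinate of $\hat b_n(\omega)$ is infinitely often above $1/4$ and infinitely often below $-1/4$. This contradicts (3.4). ∎

**Remark 3.3.** Theorem 3.2 concerns convergence of the sequence. Its cluster points may all be solutions, as they are for the extragradient method with a fixed step less than $1/L$. In the next theorem the solution is unique and is not even a weak cluster point.

### 3.3. Condition (A4) cannot be omitted

We consider schemes with the following property.

(P$_L$) For every $x_0\in\ell^2$ and every $F:\ell^2\to\ell^2$ satisfying (A1)–(A4) with constant $L$, the iterates (2.1) converge weakly to a solution.

Such schemes exist by Theorem 3.1 and Remark 2.1. In Lemmas 3.3–3.6 we fix a scheme with property (P$_4$).

**Lemma 3.3.** *There is $K\ge1$ such that the following hold for every $m$ and every 4-Lipschitz $F:\mathbb R^m\to\mathbb R^m$.*

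(i) *If $F$ satisfies* (A1) *and* (A2), *the iterates converge to a zero of $F$.*

(ii) *If $\langle F(x),x\rangle\ge0$ for all $x$, then $\|x_n\|\le K\|x_0\|$ for all $n$.*

*Proof.* For (i), apply (P$_4$) to the direct sum of $F$ and the identity of $\ell^2$.

Suppose that (ii) fails for every $K$. Replacing $F$ by $(1-t)F+tI$ with small $t>0$, and then by $sF(\cdot/s)$ with suitable $s>0$, we obtain finite-dimensional 4-Lipschitz mappings $F_j$ and initial points $x^j_0$ such that
$$\langle F_j(x),x\rangle>0\ \ (x\ne0),\qquad\|x_0^j\|=2^{-j},\qquad\sup_n\|x_n^j\|\ge j.$$
Their direct sum $F$ is 4-Lipschitz and has $S=S_M=\{0\}$. It is sequentially weakly continuous, and $\langle F(x),x\rangle$ is sequentially weakly lower semicontinuous by Fatou's lemma. So (A4) holds. The scheme acts on each summand separately, and hence its iterates from $(x_0^j)_j$ are unbounded. This contradicts (P$_4$). ∎

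Put $R=2K$ and $\eta_k=4^{-k}/(7R)$. Let $p_n(\varepsilon)$ be the iterates for the scalar mapping $x\mapsto\varepsilon x$ with $x_0=1$. They are polynomials in $\varepsilon$ with $p_n(0)=1$. By Lemma 3.3(i), $p_n(\varepsilon)\to0$ for $0<\varepsilon\le1$.

Let $\chi(t)=\min\{1,\max\{0,3t-1\}\}$. Choose inductively integers $N_1<N_2<\cdots$ and numbers $\varepsilon_k\in(0,1]$, none of them a root of any $p_n$, such that
$$\chi_k(i):=\chi(p_i(\varepsilon_k))=\begin{cases}1,&i\le N_k,\\0,&i\ge N_{k+1}.\end{cases}$$
For a finite set $A=\{k_1<l_1<k_2<l_2<\cdots\}\subset\mathbb N$, define
$$w_i^A=\sum_s\eta_{k_s}\big(1-\chi_{k_s}(i)\big)\chi_{l_s}(i).\tag{3.8}$$
If $|A|$ is odd, the factor $\chi_{l_s}(i)$ in the last term is replaced by $1$. Each term is a pulse, which is switched on after time $N_{k_s}$ and is off from time $N_{l_s+1}$. For odd $|A|$, the last pulse stays on forever. If $A\in\mathcal E$ and $A<B$, then $w^{A\cup B}=w^A+w^B$, and the support of $w^A$ precedes that of $w^B$.

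Let $B_1<B_2<\cdots$ be a finite or infinite sequence in $\mathcal E$. If there is a last set, we also allow it to have odd cardinality. Let $b_0$ be a unit vector of $X=\mathbb R$ or $X=\ell^2$, and let $Q_j$ be orthogonal projections on $X$ of rank at most one. Consider the time-dependent recursion
$$b_n=b_0-\sum_{i<n}c_{n,i}\sum_jw_i^{B_j}(I-Q_j)b_i.\tag{3.9}$$
The next lemma realizes it by a single mapping.

**Lemma 3.4.** *The solution of* (3.9) *satisfies $\|b_n\|\le R$. Moreover, there are a separable Hilbert space $Y$, a point $a_0\in Y$ and a 2-Lipschitz mapping $F_0$ on $Y\times X$ such that:*

- *the iterates $x_n$ from $(a_0,b_0)$ have second component $b_n$;*
- *$\langle F_0(x),x\rangle\ge0$ for all $x$, with strict inequality at every $x_n$.*

*Proof.* For each pulse $(k,l)$ that occurs, introduce two real coordinates $a',a''$. Start both at $2^{-k}$, and give them the fields $\varepsilon_ka'$ and $\varepsilon_la''$. Put
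$$h_{k,l}(a)=\eta_k\big(1-\chi(2^ka')\big)\chi(2^ka'').$$
For a pulse that stays on, omit $a''$ and the last factor. These coordinates form $Y$, and their fields form a positive diagonal operator $\Lambda$ with $\|\Lambda\|\le1$. The indices $k$ are distinct, so $\|a_0\|^2\le2/3$. Define
$$F_0(a,b)=\Big(\Lambda a,\ \sum_j\ \sum_{(k,l)\text{ in }B_j}h_{k,l}(a)(I-Q_j)\Pi_R(b)\Big).\tag{3.10}$$
The term with index $k$ has Lipschitz constant at most $6\cdot2^k\eta_kR+\eta_k\le2^{-k}$. So $F_0$ is 2-Lipschitz. Since $\Pi_R(b)$ is a positive multiple of $b$, we have $\langle F_0(x),x\rangle\ge\langle\Lambda a,a\rangle$.

Along the iterates, $a_i'=2^{-k}p_i(\varepsilon_k)\ne0$ and $a_i''=2^{-k}p_i(\varepsilon_l)$. Thus $\langle\Lambda a_i,a_i\rangle>0$, and $h_{k,l}(a_i)$ is the corresponding term of (3.8).

If there are finitely many $B_j$, the iteration takes place in a finite-dimensional invariant subspace. Lemma 3.3(ii) gives $\|x_n\|\le2K=R$. So $\Pi_R$ acts as the identity along the iteration, and the second component solves (3.9). In general, each $b_n$ in (3.9) depends on only finitely many $B_j$. Hence again $\|b_n\|\le R$, and the same conclusion follows. ∎

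For a finite set $A$, define real numbers $f_n(A)$ by
$$f_n(A)=1-\sum_{i<n}c_{n,i}w_i^Af_i(A).$$
By Lemma 3.4 with $X=\mathbb R$ and $Q_1=0$, we have $|f_n(A)|\le R$.

**Lemma 3.5.** *The limit $f(A)=\lim_nf_n(A)$ exists for every finite $A$. It equals $1$ if $A=\emptyset$, and $0$ if $|A|$ is odd.*

*Proof.* The case $A=\emptyset$ is clear. Otherwise (3.10) has the form $(\Lambda a,h(a)\Pi_R(b))$, with $0\le h\le1/(21R)$. If $|A|$ is odd, then $h(0)>0$. So $S=S_M=\{0\}$, and Lemma 3.3(i) applies.

If $|A|$ is even, we modify the mapping so that (A2) holds. Add a real coordinate $s$, put $\kappa(s)=\min\{1,\max\{0,|s|-\sqrt{R/\varepsilon_1}\}\}$, and let
$$F(s,a,b)=\big(\varepsilon_1s,\ \Lambda a,\ \kappa(s)h(a)\Pi_R(b)+b-\Pi_R(b)\big).$$
This mapping is 4-Lipschitz. Its zeros are the points $z=(0,0,t)$ with $|t|\le R$.

In $\langle F(x),x-z\rangle$, the third component contributes a nonnegative amount if $|b|\ge R$. If $|b|<R$, it contributes at least $-\kappa(s)R\ge-\varepsilon_1s^2$. So every zero is a Minty solution.

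The support of $w^A$ is finite and $p_i(\varepsilon_1)\ne0$. We can therefore start $s$ at a value so large that $\kappa(s_i)=1$ on this support. By induction, the third component of the $n$-th iterate is then $f_n(A)$. It converges by Lemma 3.3(i). ∎

Take $\mathcal U$ from Lemma 2.2. For $A\in\mathcal E\cup\{\emptyset\}$ put
$$g(A)=\lim_{B\to\mathcal U}f(A\cup B),\qquad\theta=g(\emptyset).$$
By Lemma 2.2(ii), $\lim_{B\to\mathcal U}g(A\cup B)=g(A)$.

Let $\tau_j=4^{-j}/6$. Call $B_1<\dots<B_k$ in $\mathcal E$ *admissible* if, for each $j\le k$ and each union $A$ of some of $B_1,\dots,B_{j-1}$ (including the empty union),
$$|f(A\cup B_j)-g(A)|\le\tau_j,\qquad|g(A\cup B_j)-g(A)|\le\tau_j.\tag{3.11}$$
The sets that extend a given admissible sequence by one term form a member of $\mathcal U$.

The next lemma is the key step. On admissible pulses, the scheme acts approximately like a fixed combination of returning to the initial point and performing successive projections.

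**Lemma 3.6.** *Let $B_1<\dots<B_k$ be admissible, $k\ge0$. Then the solution of* (3.9) *converges to a vector $\xi_k$ with*
$$\|\xi_k-\theta b_0-(1-\theta)Q_k\cdots Q_1b_0\|\le\tfrac14.\tag{3.12}$$
*If a further set of odd cardinality is appended, with projection $Q_{k+1}$, then the solution converges to $Q_{k+1}\xi_k$.*

*Proof.* For $J\subset\{1,\dots,k\}$ let $A_J=\bigcup_{j\in J}B_j$. Let $Q_k^J=Z_k\cdots Z_1$, where $Z_j=I-Q_j$ for $j\in J$ and $Z_j=Q_j$ otherwise. Then $\|Q_k^J\|\le1$ and $\sum_JQ_k^J=I$. We first show that
$$b_n=\sum_Jf_n(A_J)Q_k^Jb_0.\tag{3.13}$$

Denote the right side by $\tilde b_n$, and suppose that $w_i^{B_j}\neq0$. Then $f_i(A_J)$ depends only on $J\cap[1,j]$. Summing over the later choices gives $\tilde b_i=\sum_{J\subset[1,j]}f_i(A_J)Q_j^Jb_0$. Therefore
$$w_i^{B_j}(I-Q_j)\tilde b_i=\sum_{J\subset[1,j],\ j\in J}w_i^{B_j}f_i(A_J)Q_j^Jb_0=\sum_{J\subset[1,k]}w_i^{A_J}f_i(A_J)Q_k^Jb_0.$$
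With the recursion for $f_n$, this shows that $\tilde b_n$ solves (3.9). So (3.13) holds. The same argument applies when the last set has odd cardinality.

Lemma 3.5 now gives $\xi_k=\sum_Jf(A_J)Q_k^Jb_0$. When an odd set is appended, the terms whose index set contains $k+1$ tend to zero, and the others sum to $Q_{k+1}\xi_k$ in the limit.

To prove (3.12), put $\zeta_j=\sum_{J\subset[1,j]}g(A_J)Q_j^Jb_0$. Then $\zeta_0=\theta b_0$ and
$$\zeta_j-\zeta_{j-1}=\sum_{J\subset[1,j-1]}\big(g(A_J\cup B_j)-g(A_J)\big)(I-Q_j)Q_{j-1}^Jb_0,$$
which has norm at most $2^{j-1}\tau_j$. In $\xi_k-\zeta_k$, the term $J=\emptyset$ equals $(1-\theta)Q_k\cdots Q_1b_0$. There are $2^{j-1}$ sets $J$ with $\max J=j$, and each satisfies $|f(A_J)-g(A_J)|\le2\tau_j$ by (3.11). So the left side of (3.12) is at most $3\sum_j2^{j-1}\tau_j\le1/4$. ∎

**Theorem 3.3.** *Let $L>0$, and let a preassigned scheme have property* (P$_L$). *Then for every $x_0\in\ell^2$ there are an $L$-Lipschitz mapping $F:\ell^2\to\ell^2$ and a point $z$ with*
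$$\langle F(x),x-z\rangle>0\quad\text{for all }x\ne z,$$
*so that $S=S_M=\{z\}$, and such that the iterates have no strongly convergent subsequence and no subsequence converging weakly to $z$.*

*In particular, no preassigned scheme converges weakly to a solution for all mappings on $\ell^2$ that satisfy* (A1)–(A3) *with constant $L$.*

*Proof.* The last assertion follows from the first, since such a scheme would have property (P$_L$). By Remark 2.1, we may take $L=4$ and $z=0$ and choose $x_0$ ourselves.

*Step 1. A slowly moving line.* Let $e_0,e_1,\dots$ be an orthonormal basis of $X=\ell^2$. Divide each segment $[e_j,e_{j+1}]$, $j\ge1$, into $2^j$ equal parts. List the division points in order as $s_1=e_1,s_2,\dots$, and put $s_0=0$. Then $\sum\|s_k-s_{k-1}\|^2=3$. For $0<\rho<1/2$ let
$$u_k=\frac{e_0+\rho s_k}{\|e_0+\rho s_k\|},\qquad b_0=u_0=e_0,$$
and let $Q_k$ project onto $\mathbb Ru_k$. Since $\|u_k-u_{k-1}\|\le\rho\|s_k-s_{k-1}\|$, we have
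$$\langle u_k,e_0\rangle\ge1-\frac{\rho^2}2,\qquad\prod_{j\le k}\langle u_j,u_{j-1}\rangle\ge1-\frac{3\rho^2}2.$$
Fix $\rho$ with $(|\theta|+3|1-\theta|)\rho^2\le1/2$. By (3.12), every admissible sequence satisfies
$$Q_k\xi_{k-1}=t_ku_k\quad\text{with }t_k\ge1/2.\tag{3.14}$$

*Step 2. Two overlapping copies.* Suppose that admissible sets $B_1,\dots,B_{k-1}$ have been chosen. We choose $B_k$ in two moves.

To *open* stage $k$, use Lemma 2.2(iii) to choose an odd set $B_k^\circ$ such that $B_k^\circ\cup\{l\}$ is an admissible next term for infinitely many $l$. With $B_k^\circ$ as the last set, Lemma 3.6 and (3.14) give
$$\|b_n-t_ku_k\|\le1/k\tag{3.15}$$
from some *settling time* on.

To *close* the stage, choose one of these $l>\max B_k^\circ$ and put $B_k=B_k^\circ\cup\{l\}$. Neither this choice nor any later one changes $b_n$ for $n\le N_l$. Thus (3.15) can be kept valid up to any time that we name before closing.

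Carry out this construction for two copies of (3.9), opening stages in the two copies alternately. Let $m_1<m_2<\cdots$ be settling times, in order of opening. Close the $j$-th opened stage just after opening the $(j+1)$-th, which belongs to the other copy, and take $N_l\ge m_{j+1}$. Then, for every $n\ge m_1$, one of the two copies satisfies (3.15) with $k=k(n)$, where $k(n)\to\infty$.

Let $F_0$ be the direct sum of the two mappings given by Lemma 3.4, and let $\{x_n\}$ be its iterates. Its domain is isometric to $\ell^2$.

The $e_0$-coordinate of $t_ku_k$ is at least $1/3$. So no subsequence of $\{x_n\}$ converges weakly to $0$. The part of $t_ku_k$ orthogonal to $e_0$ has norm at least $\rho/4$, and it is supported on coordinates whose indices tend to infinity with $k$. So no subsequence of $\{x_n\}$ converges strongly.

*Step 3. Making the solution unique.* By Step 2, the set $O=\{x_n:n\ge0\}$ is closed. Define
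$$F(x)=F_0(x)+\min\{1,\operatorname{dist}(x,O)\}\,\Pi_1(x).$$
This mapping is 4-Lipschitz. It agrees with $F_0$ on $O$, so it produces the same iterates. On $O$ we have $\langle F(x),x\rangle>0$ by Lemma 3.4. For $x\notin O\cup\{0\}$, the added term makes this inner product positive. ∎

## 4. Examples

The following examples illustrate the scope of the theorems. They are analytic, and we report no computations.

**Example 4.1.** Let $C=H=\mathbb R^2$ and $F(x)=q(x)J(x-z)$. Here $J$ is rotation by $\pi/2$ and $q$ is any bounded positive continuous function, possibly nowhere differentiable. Then $S=S_M=\{z\}$, and (A3′) and (A4) hold. Algorithm 3.1 converges for all such $q$ and $z$ with the single choice of parameters in Remark 3.2, although $F$ need not be monotone or Lipschitz.

**Example 4.2.** By Remark 2.1, Definition 2.1 covers the extragradient, Tseng and golden ratio methods with preassigned steps. It also covers their versions with preassigned inertia, relaxation and Halpern weights.

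It covers (1.2) as well, when that method is run without its stopping test. The line search in [6] tests $\lambda\|F(w_n)-F(\bar y_n)\|\le\mu\|w_n-\bar y_n\|$, starting from $\lambda=\gamma$. If $L\le\mu/\gamma$, it always accepts $\gamma$. Since Theorems 3.2 and 3.3 hold for every $L>0$, no choice of $\beta_n,\phi_n,\psi_n$ lets the evaluation points of (1.2) converge to a solution throughout either of the two larger classes.

**Example 4.3.** The following self-adaptive scheme is a version of the methods in [9–11]. We include its short proof for comparison. Let $C=H$, let $F$ be $L$-Lipschitz, and suppose that $S_M\neq\emptyset$. Put
$$y_n=x_n-\frac{F(x_n)}{2L},\qquad C_n=\bigcap_{i\le n}\{x:\langle F(y_i),x-y_i\rangle\le0\},\qquad x_{n+1}=P_{C_n}(x_0).$$
By the multiplier rule, $x_0-x_{n+1}$ is a linear combination of $F(y_0),\dots,F(y_n)$. So the evaluation points $x_0,y_0,x_1,y_1,\dots$ have the form (2.1), with coefficients computed from the data.

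The sets $C_n$ decrease and contain $S_M$. Hence $\|x_n-x_0\|$ is nondecreasing and bounded, and
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2\quad(m\ge n).$$
Thus $x_n\to\bar x\in\bigcap C_n$ and $y_n\to\bar y=\bar x-F(\bar x)/(2L)$. Passing to the limit in $\langle F(y_n),\bar x-y_n\rangle\le0$ gives $\langle F(\bar y),F(\bar x)\rangle\le0$. Lipschitz continuity gives $\langle F(\bar y),F(\bar x)\rangle\ge\|F(\bar x)\|^2/2$. So $F(\bar x)=0$, and all evaluation points converge strongly to $\bar x$. In particular, this scheme solves every problem constructed in Theorems 3.2 and 3.3.

## 5. Conclusions

For solvable problems in which every solution is a Minty solution and $F$ is Ky Fan hemicontinuous with linear growth, all parameters of a strongly convergent projection method can be given in advance. If only one Minty solution is assumed, or if hemicontinuity is omitted, then no preassigned scheme has convergent iterates on the whole class, even for Lipschitz mappings. Self-adaptive coefficients achieve strong convergence in both cases.

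The impossibility theorems concern deterministic scalar coefficients. They do not cover methods that report convergent outputs while their evaluation points fail to converge even on scalar monotone problems. We also leave open whether Theorem 3.2 holds in $\mathbb R^2$, and whether the mapping in Theorem 3.3 can be chosen pseudomonotone.
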